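# A sharp error bound for rank-1 tensors from ⌈log₂ d⌉ unfoldings with applications to convex relaxation and product testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d$th order tensor is known to be rank-1 as soon as $\lceil\log_2 d\rceil$ suitable unfoldings are. This paper asks how far the tensor can be from rank 1 when these unfoldings are only close to rank 1. It is shown that, for any family of unfoldings separating every two modes, the squared moduli of their $2\times2$ minors sum to at least the squared product of the tensor's spectral norm and its distance to rank 1. The constant 1 is optimal for families of size $\lceil\log_2 d\rceil$ when all mode sizes are at least 2. For weighted families, the best constant is determined within a factor $3/2$. As a consequence, $\lceil\log_2 d\rceil$ swap tests have exactly the same worst-case acceptance probability as the $d$ swap tests of the quantum product test, on pure states whose largest squared overlap with a product state is at least $1/2$. For smaller overlaps, the bound $3/4$ is obtained.

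**Key words.** higher order tensor, unfolding, rank-1 approximation, error bound, nuclear norm, product test

**AMS subject classifications.** 15A69, 15A45, 90C26, 81P40

## 1. Introduction

Rank-1 constraints on tensors are often handled by passing to unfolding matrices, whose ranks can be computed or relaxed. Yang, Feng, Huang, and Suykens [10] showed that very few unfoldings are needed: a $d$th order tensor is rank-1 if $\lceil\log_2 d\rceil$ specific balanced unfoldings are rank-1, and no smaller number suffices. As they note, the first assertion also follows from a rank inequality of Carlini and Kleppe [2]. The essential property of their family is that it is *separating*: any two modes lie on opposite sides of at least one unfolding.

A computed tensor satisfies such constraints only approximately. One is thus led to the following question.

*If the $\lceil\log_2 d\rceil$ unfoldings are nearly rank-1, how close is the tensor to rank 1, and what is lost by inspecting so few unfoldings?*

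The classical truncation bounds [3, 4, 6] estimate the squared distance to rank 1 by the sum of the corresponding squared distances of $d-1$ or more unfoldings, whose row mode sets are nested or disjoint. The unfoldings of [10] cross one another, and for them that estimate is false already when $d=4$ (Remark 4.1).

In this work, it is shown that a sharp estimate holds when the residual is measured by minors. Let $m_\mu(\mathcal X)$ be the sum of the squared moduli of the $2\times2$ minors of the unfolding with row modes $\mu$. For every separating family $\mu_1,\dots,\mu_k$ and every real or complex tensor,

$$\|\mathcal X\|_\sigma^2\,\operatorname{dist}(\mathcal X)^2\le\sum_{i=1}^k m_{\mu_i}(\mathcal X),\tag{1.1}$$

where $\|\cdot\|_\sigma$ is the spectral norm and $\operatorname{dist}$ is the distance to rank 1. To be more specific, Theorem 3.6 strengthens both sides. The left-hand side can be replaced by $\|\mathcal X\|_F^4/4$ when $\operatorname{dist}(\mathcal X)\ge\|\mathcal X\|_\sigma$. The right-hand side can be replaced by twice the average of $m_\mu$ over the symmetric differences of the $\mu_i$. For the family of [10], this average has fewer than $2d$ terms.

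The closest earlier results concern the product test, which corresponds to averaging over all $2^d$ mode sets. Harrow and Montanaro [5] proved an order-independent bound for that average. Soleimanifar and Wright [8] found the sharp bound when $\omega=\|\mathcal X\|_\sigma^2/\|\mathcal X\|_F^2\ge1/2$, and Beckey, Jeronimo, and Wu [1] found it for all $\omega$. Theorem 3.6 shows that for $\omega\ge1/2$ the same sharp bound holds with exponentially fewer unfoldings. The curve of [1] for $\omega<1/2$ is not recovered.

The inductions in [1, 8] begin with a single-mode unfolding, which need not be available here. We instead expand around a best rank-1 approximation, as in [5]. The new step is an accounting of the cancellations in the minors that loses nothing in the constant. Tensors far from rank 1 are then treated by the concavity property familiar from entanglement monotones [9].

Section 2 fixes notation. Section 3 proves the error bound, its optimality, and a weighted version. Applications are given in section 4, and conclusions in section 5.

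## 2. Notations and multilinear algebra

Throughout, $d\ge2$, $[d]=\{1,\dots,d\}$, and $\mathcal X\in\mathbb K^{N_1\times\cdots\times N_d}$ with $\mathbb K=\mathbb R$ or $\mathbb C$. The symbols $\circ$ and $\triangle$ denote outer product and symmetric difference.

**Distance to rank 1.** The spectral norm $\|\mathcal X\|_\sigma$ is the maximum of $|\langle\mathcal X,u_1\circ\cdots\circ u_d\rangle|$ over unit vectors $u_v\in\mathbb K^{N_v}$. The Frobenius distance to the tensors of rank at most 1 satisfies $\operatorname{dist}(\mathcal X)^2=\|\mathcal X\|_F^2-\|\mathcal X\|_\sigma^2$. For a *unit* tensor, meaning $\|\mathcal X\|_F=1$, write $\varepsilon(\mathcal X)=\operatorname{dist}(\mathcal X)^2$. Define

$$\varphi(t)=\begin{cases}t(1-t),&0\le t\le1/2,\\ 1/4,&1/2\le t\le1.\end{cases}$$

**Unfoldings and minors.** For $\mu\subseteq[d]$, let $X_{[\mu]}$ be the unfolding with row modes $\mu$ and singular values $s_1\ge s_2\ge\cdots$. By the Cauchy–Binet formula,

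$$m_\mu(\mathcal X)=\sum_{i<j}s_i^2s_j^2=\tfrac12\left(\|\mathcal X\|_F^4-\|X_{[\mu]}X_{[\mu]}^*\|_F^2\right).\tag{2.1}$$

In particular, $m_\mu=m_{[d]\setminus\mu}$ and $m_\emptyset=0$.

**Exchange operators.** Let $\xi=\mathcal X\circ\mathcal X$, with entries $\mathcal X_x\mathcal X_y$ for multi-indices $x,y$. Let $F_\mu$ exchange $x_v$ and $y_v$ for all $v\in\mu$. Each minor occurs, up to sign, four times in $\xi-F_\mu\xi$, so

$$m_\mu(\mathcal X)=\tfrac14\|\xi-F_\mu\xi\|_F^2.\tag{2.2}$$

The $F_{\{v\}}$ are commuting self-adjoint involutions. Let $\pi(\nu)$ be the squared norm of the component of $\xi$ on which $F_{\{v\}}=-1$ exactly for $v\in\nu$. Up to normalization, these are the shadow enumerators of Rains [7]. Since $F_{[d]}\xi=\xi$, we have $\pi(\nu)=0$ for odd $|\nu|$. By (2.2),

$$m_\mu(\mathcal X)=\sum_{\nu:\ |\nu\cap\mu|\text{ odd}}\pi(\nu).\tag{2.3}$$

**Separating families.** A set $\mu$ *separates* two modes if it contains exactly one of them. Given a separating family $\mu_1,\dots,\mu_k$, let $L$ be the group it generates under $\triangle$, and put

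$$M(\mathcal X)=\frac2{|L|}\sum_{\mu\in L}m_\mu(\mathcal X).$$

Call $\nu$ *detected* if $|\nu\cap\mu_i|$ is odd for some $i$. A detected set has odd intersection with half the members of $L$, and an undetected set with none. Hence (2.3) gives

$$M(\mathcal X)=\sum_{\nu\text{ detected}}\pi(\nu)\le\sum_{i=1}^k m_{\mu_i}(\mathcal X).\tag{2.4}$$

## 3. The rank-1 error bound

### 3.1. Expansion around a best rank-1 approximation

Let $\mathcal X$ be a unit tensor, and write $\sigma=\|\mathcal X\|_\sigma$ and $\varepsilon=1-\sigma^2$. Orthonormal changes of basis in the modes preserve $\sigma$ and every $m_\mu$, so we may assume $\mathcal X_{1\cdots1}=\sigma$. Every fiber has norm at most $\sigma$. Therefore all entries with exactly one index different from 1 vanish.

The *support* of a multi-index $x$ is $\{v:x_v\ne1\}$. For $\alpha\subseteq[d]$, define

$$a(\alpha)=\sigma^{-1}\Big(\sum_{\operatorname{supp}x=\alpha}|\mathcal X_x|^2\Big)^{1/2}.$$

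Then

$$a(\emptyset)=1,\qquad a(\{v\})=0,\qquad T:=\sum_{|\alpha|\ge2}a(\alpha)^2=\frac{\varepsilon}{1-\varepsilon}.\tag{3.1}$$

In what follows, $\zeta$ always denotes a set of at least two modes. A *split* of $\zeta$ is an unordered pair $\{\alpha,\beta\}$ of disjoint sets with union $\zeta$, and its *type* is $(|\alpha|,|\beta|)$. The splits form an $\mathbb F_2$-vector space $B_\zeta$, namely the subsets of $\zeta$ modulo complementation, with zero $\{\emptyset,\zeta\}$. Put

$$g(\{\alpha,\beta\})=a(\alpha)a(\beta),\qquad \mu|_\zeta=\{\zeta\cap\mu,\ \zeta\setminus\mu\}.$$

Thus $g(0)=a(\zeta)$ on $B_\zeta$, and $g$ vanishes on splits having a singleton part.

A *wedge* is an unordered pair $\{\{u,v\},\{u,v'\}\}$ with $u,v,v'$ distinct. Its *ends* are $v,v'$, and its *weight* is $a(\{u,v\})^2a(\{u,v'\})^2$.

**Lemma 3.1.** *Let $W^\mu$ be the total weight of the wedges whose ends are separated by $\mu$. Then*

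$$\sigma^{-4}m_\mu(\mathcal X)\ge\frac12\sum_\zeta\sum_{b\in B_\zeta}\big(g(b)-g(b+\mu|_\zeta)\big)^2+W^\mu.$$

*Proof.* The exchange $F_\mu$ maps the pairs of multi-indices with supports $(\alpha,\beta)$ bijectively to those with supports $(\alpha\triangle\tau,\beta\triangle\tau)$, where $\tau=\mu\cap(\alpha\triangle\beta)$. The block of $\xi$ with supports $(\alpha,\beta)$ has norm $\sigma^2a(\alpha)a(\beta)$. Applying the reverse triangle inequality to each block in (2.2) gives

$$\sigma^{-4}m_\mu(\mathcal X)\ge\frac14\sum_{\alpha,\beta}\big(a(\alpha)a(\beta)-a(\alpha\triangle\tau)a(\beta\triangle\tau)\big)^2.$$

The disjoint pairs $(\alpha,\beta)$ give the first sum in the lemma, since each split has two orderings.

Next, consider a wedge whose ends $v,v'$ are separated by $\mu$. There are four ordered pairs with $\alpha\cap\beta=\{u\}$ and $\alpha\triangle\beta=\{v,v'\}$. For each of them, one product is $a(\{u,v\})a(\{u,v'\})$ and the other contains the factor $a(\{u\})=0$. Together they contribute the weight of the wedge. All remaining terms are nonnegative. ∎

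The difficulty is that $a(\zeta)$ can cancel against products $a(\alpha)a(\beta)$. The next lemma bounds the effect of such cancellations.

**Lemma 3.2.** *Let $g_0,\dots,g_q$ be real numbers with mean $\bar g$, and let $\ell_1,\dots,\ell_q\ge0$. Put $\Theta=\sum_{j=1}^q\ell_j/(2+\ell_j)$. Then*

$$2\sum_{j=0}^q(g_j-\bar g)^2+\sum_{j=1}^q\ell_jg_j^2\ge\frac{2\Theta}{1+\Theta}\,g_0^2.$$

*If $g_j=0$, one may take $\ell_j=\infty$, reading $\ell_jg_j^2=0$ and $\ell_j/(2+\ell_j)=1$.*

*Proof.* For $p>0$ and $p'\ge0$, minimizing over $y$ gives $p(x-y)^2+p'y^2\ge\frac{pp'}{p+p'}x^2$. Hence the terms with $j\ge1$ total at least $2\Theta\bar g^2$. Now apply the same inequality to $2(g_0-\bar g)^2+2\Theta\bar g^2$. ∎

### 3.2. The error bound for separating families

Fix a separating family with group $L$. For each $\zeta$, let $G_\zeta=\{\mu|_\zeta:\mu\in L\}$, a subspace of $B_\zeta$. Let $\bar g_\zeta$ be the mean of $g$ on $G_\zeta$, and put

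$$V_\zeta=2\sum_{b\in G_\zeta}(g(b)-\bar g_\zeta)^2=\frac1{|G_\zeta|}\sum_{b,b'\in G_\zeta}(g(b)-g(b'))^2.$$

For uniform $\mu\in L$, the split $\mu|_\zeta$ is uniform on $G_\zeta$, and each pair of modes is separated with probability $1/2$. Averaging Lemma 3.1 and retaining only $b\in G_\zeta$ yields

$$\sigma^{-4}M(\mathcal X)\ge\sum_\zeta V_\zeta+W,\tag{3.2}$$

where $W$ is the total weight of all wedges.

Write $n=|\zeta|$ and $r=\dim G_\zeta$. Choose a basis of $G_\zeta$ and a mode $v_0\in\zeta$. Label each $v\in\zeta$ by the vector in $\mathbb F_2^r$ recording which basis splits separate $v$ from $v_0$. The labels are distinct because the family is separating. Thus $\zeta$ is identified with a subset of $\mathbb F_2^r$, the members of $G_\zeta$ are the splits induced by linear functionals, and

$$r+1\le n\le2^r.\tag{3.3}$$

Call $\zeta$ *flat* if $(n,r)=(4,2)$. In this case, the nonzero members of $G_\zeta$ are the three splits of type $(2,2)$, so every $\mu\in L$ meets $\zeta$ evenly. Two distinct flat sets cannot share three modes, for the two remaining modes would then never be separated.

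Let $W_\zeta$ be the total weight of the wedges contained in $\zeta$ if $\zeta$ is flat, and let $W_\zeta=0$ otherwise. A wedge involves three modes, so

$$\sum_\zeta W_\zeta\le W.\tag{3.4}$$

Finally, set

$$\kappa_1=\infty,\quad\kappa_2=0,\quad\kappa_3=\tfrac12,\quad\kappa_4=\tfrac13,\quad\kappa_n=\tfrac14\ \ (n\ge5).$$

For a nonzero split $b=\{\alpha,\beta\}$, let $\ell_b=\kappa_{|\alpha|}+\kappa_{|\beta|}$. By (3.1), $\ell_b=\infty$ only when $g(b)=0$.

**Lemma 3.3.** *For every $\zeta$,*

$$V_\zeta+W_\zeta+\sum_{b\in G_\zeta\setminus\{0\}}\ell_b\,g(b)^2\ge(1+\kappa_{|\zeta|})\,a(\zeta)^2.\tag{3.5}$$

*Proof.* Suppose first that $\zeta$ is flat, say $\zeta=\{1,2,3,4\}$. Write $a_{uv}=a(\{u,v\})$ and

$$z=a(\zeta),\quad p_1=a_{12}a_{34},\quad p_2=a_{13}a_{24},\quad p_3=a_{14}a_{23},\quad P=p_1+p_2+p_3.$$

The four wedges formed from the first two pairings have total weight

$$(a_{12}^2+a_{34}^2)(a_{13}^2+a_{24}^2)\ge4p_1p_2.$$

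Treating the other eight wedges in the same way gives $W_\zeta\ge4\sum_{i<j}p_ip_j$. Since $V_\zeta=2z^2+2\sum_ip_i^2-\frac12(z+P)^2$, we obtain

$$V_\zeta+W_\zeta\ge2z^2+2P^2-\tfrac12(z+P)^2=\tfrac43z^2+\tfrac16(z-3P)^2.$$

This proves (3.5) for flat sets.

In all other cases, Lemma 3.2 reduces (3.5) to

$$\Theta:=\sum_{b\in G_\zeta\setminus\{0\}}\frac{\ell_b}{2+\ell_b}\ \ge\ \frac{1+\kappa_n}{1-\kappa_n}.\tag{3.6}$$

If $r\ge4$, then $n\ge5$ and the right-hand side is $5/3$. There are at least 15 nonzero splits. Each has a part of size at least 3, so $\ell_b\ge1/4$. Hence $\Theta\ge15/9=5/3$.

By (3.3), the remaining cases are the following.

| $n$ | $r$ | Types of the nonzero splits in $G_\zeta$ | $\Theta$ | Required in (3.6) |
|---|---|---|---|---|
| 2 | 1 | one $(1,1)$ | $1$ | $1$ |
| 3 | 2 | three $(1,2)$ | $3$ | $3$ |
| 4 | 3 | four $(1,3)$, three $(2,2)$ | $4$ | $2$ |
| 5 | 3 | one $(1,4)$, six $(2,3)$ | $1+6/5$ | $5/3$ |
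| 6 | 3 | three $(2,4)$, four $(3,3)$ | $3/7+4/3$ | $5/3$ |
| 7 | 3 | seven $(3,4)$ | $35/17$ | $5/3$ |
| 8 | 3 | seven $(4,4)$ | $7/4$ | $5/3$ |

In the first three rows, $G_\zeta=B_\zeta$. In the last four, $\zeta$ is $\mathbb F_2^3$ with $8-n$ points deleted. Each of the seven nonzero functionals bisects $\mathbb F_2^3$. Exactly three are constant on two given points, and exactly one is constant on three given points. This gives the stated types, and (3.6) holds in every row. ∎

**Proposition 3.4.** *If $\mathcal X$ is a unit tensor with $\varepsilon=\varepsilon(\mathcal X)\le1/2$, then $M(\mathcal X)\ge\varepsilon(1-\varepsilon)$.*

*Proof.* Let $K=\sum_{|\alpha|\ge2}\kappa_{|\alpha|}a(\alpha)^2$. A pair $\{\alpha,\beta\}$ is a split of at most one $\zeta$, and splits with a singleton part contribute zero. Therefore

$$\sum_\zeta\sum_{b\in G_\zeta\setminus\{0\}}\ell_b\,g(b)^2\le\sum_{|\alpha|,|\beta|\ge2}\kappa_{|\alpha|}a(\alpha)^2a(\beta)^2=KT.$$

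Summing (3.5) over $\zeta$ and using (3.2) and (3.4) gives

$$\sigma^{-4}M(\mathcal X)\ge T+K(1-T).$$

Since $\varepsilon\le1/2$, we have $T\le1$. Thus $M(\mathcal X)\ge\sigma^4T=\varepsilon(1-\varepsilon)$. ∎

To treat tensors farther from rank 1, the following lemma is needed.

**Lemma 3.5.** *Let $R=\sum_\mu w_\mu m_\mu$ with $w_\mu\ge0$, and let $0<t<1$. If the set of unit tensors of a given size with $\varepsilon\ge t$ is nonempty, then $R$ attains its minimum on this set at a tensor with $\varepsilon=t$.*

*Proof.* The set is compact. Choose a minimizer $\mathcal X$ with the fewest nonzero entries, and suppose that $\varepsilon(\mathcal X)>t$. It has at least two nonzero entries, whose indices differ in some mode $v$. Dividing the slices of that mode into two groups, we can write $\mathcal X=\mathcal X(p_0)$ with $0<p_0<1$, where

$$\mathcal X(p)=\sqrt p\,\mathcal Y+\sqrt{1-p}\,\mathcal Z$$

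and $\mathcal Y,\mathcal Z$ are unit tensors supported on disjoint sets of mode-$v$ slices.

Replacing $\mu$ by its complement if necessary, assume $v\notin\mu$. Then $Y_{[\mu]}$ and $Z_{[\mu]}$ occupy disjoint sets of columns, so

$$X(p)_{[\mu]}X(p)_{[\mu]}^*=p\,Y_{[\mu]}Y_{[\mu]}^*+(1-p)\,Z_{[\mu]}Z_{[\mu]}^*.$$

By (2.1), $R(\mathcal X(p))$ is concave in $p$.

Let $[p_-,p_+]$ be the connected component of $\{p\in[0,1]:\varepsilon(\mathcal X(p))\ge t\}$ containing $p_0$. By continuity, $p_-<p_0<p_+$. A concave function with an interior minimum is constant, so $\mathcal X(p_-)$ is also a minimizer. Since $\mathcal X(0)$ has fewer nonzero entries than $\mathcal X$, we must have $p_->0$. Continuity now gives $\varepsilon(\mathcal X(p_-))=t$. ∎

**Theorem 3.6 (the error bound).** *Let $\mu_1,\dots,\mu_k$ be a separating family generating the group $L$. Every real or complex unit tensor satisfies*

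$$\varphi(\varepsilon(\mathcal X))\ \le\ \frac2{|L|}\sum_{\mu\in L}m_\mu(\mathcal X)\ \le\ \sum_{i=1}^km_{\mu_i}(\mathcal X).\tag{3.7}$$

*In particular, (1.1) holds for every tensor.*

*Proof.* For $\varepsilon\le1/2$, the first inequality is Proposition 3.4. For $\varepsilon>1/2$, apply Lemma 3.5 with $R=M$ and $t=1/2$, and then Proposition 3.4. The second inequality is (2.4). Finally, (1.1) follows from $t(1-t)\le\varphi(t)$ and homogeneity. ∎

*Remark 3.1.* If $k<d-1$, a dimension count over $\mathbb F_2$ shows that some nonempty even set $\nu$ is undetected. Its weight $\pi(\nu)$ contributes to the average over all mode sets, but not to $M$. Thus (3.7) cannot be obtained from [1, 5, 8] by a termwise comparison in (2.3).

### 3.3. The constant 1 is optimal

**Proposition 3.7.** *Let all $N_v\ge2$, and let $0\le t\le1/2$. For every separating family, some unit tensor with $\varepsilon=t$ attains the first inequality in (3.7). If $k=\lceil\log_2 d\rceil$, it can be chosen to attain both.*

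*Proof.* Choose distinct modes $u,v$. Take the outer product of the matrix $\operatorname{diag}(\sqrt{1-t},\sqrt t)$, padded with zeros, in these modes and unit vectors in the others. This tensor has $\varepsilon=t$, and

$$m_\mu=\begin{cases}t(1-t),&\mu\text{ separates }u,v,\\0,&\text{otherwise.}\end{cases}\tag{3.8}$$

Half of $L$ separates $u,v$, so $M=t(1-t)$. If $k=\lceil\log_2 d\rceil$, then $2^{k-1}<d$, so some pair is separated by none of $\mu_1,\dots,\mu_{k-1}$; cf. [10, Lemma 3.8]. For this pair, $\sum_i m_{\mu_i}=t(1-t)$. ∎

### 3.4. Weighted families of unfoldings

Additional unfoldings improve the bound according to how often they separate the least separated pair. Given mode sets $\mu_1,\dots,\mu_k$ with weights $w_i>0$, define

$$h(\nu)=\sum_{i:\ |\nu\cap\mu_i|\text{ odd}}w_i,\qquad\delta=\min_{u\ne v}h(\{u,v\}).$$

**Theorem 3.8 (the weighted error bound).** *Every unit tensor, with $\varepsilon=\varepsilon(\mathcal X)$, satisfies*

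$$\sum_iw_im_{\mu_i}(\mathcal X)\ge\delta\max\left\{\varepsilon-\tfrac32\varepsilon^2,\ \tfrac23\varphi(\varepsilon)\right\}.\tag{3.9}$$

*If all $N_v\ge2$, the largest constant $c$ for which $\sum_iw_im_{\mu_i}\ge c\,\varphi(\varepsilon)$ holds for all unit tensors lies in $[2\delta/3,\delta]$. It equals $\delta$ if no even set $\nu$ has $0<h(\nu)<\delta$.*

*Proof.* The bound $c\le\delta$ follows from (3.8). The rest is trivial when $\delta=0$, so normalize $\delta=1$. Under the last hypothesis, (2.3) and (2.4) give $\sum_iw_im_{\mu_i}=\sum_\nu h(\nu)\pi(\nu)\ge M$, and Theorem 3.6 applies.

To prove (3.9), use the notation of section 3.1 and put

$$D_\zeta=\frac12\sum_iw_i\sum_{b\in B_\zeta}\big(g(b)-g(b+\mu_i|_\zeta)\big)^2.$$

We claim that

$$D_\zeta+\sum_{b\in B_\zeta\setminus\{0\}}g(b)^2\ge a(\zeta)^2.\tag{3.10}$$

If $|\zeta|=2$, then $D_\zeta=h(\zeta)a(\zeta)^2$, which suffices.

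Otherwise, fix three modes of $\zeta$. Restricting splits to them defines a linear surjection $B_\zeta\to\mathbb F_2^2$. Let $\gamma_j$ be the Euclidean norm of $g$ on the fiber over $j$. Let $c_s$ be the total weight of the $\mu_i$ restricting to $s$. Any two nonzero values of $s$ are exactly the splits separating one pair of the three modes, so their weights sum to at least 1. By the reverse triangle inequality,

$$D_\zeta\ge\frac12\sum_{s\ne0}c_s\sum_j(\gamma_j-\gamma_{j+s})^2\ge2\sum_j(\gamma_j-\bar\gamma)^2.$$

For the second step, note that the characters of $\mathbb F_2^2$ diagonalize the middle form. Its eigenvalues are 0 on constants and $2(c_s+c_{s'})\ge2$ on the other characters.

Lemma 3.2 with all three $\ell_j=1$ has $\Theta=1$. It gives $D_\zeta+\sum_{j\ne0}\gamma_j^2\ge\gamma_0^2\ge a(\zeta)^2$, proving (3.10).

Now sum (3.10) over $\zeta$. The second terms total at most $T^2/2$, so Lemma 3.1 yields

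$$\sum_iw_im_{\mu_i}\ge\sigma^4(T-T^2/2)=\varepsilon-\tfrac32\varepsilon^2.$$

For $\varepsilon\le1/3$, this is at least $\frac23\varphi(\varepsilon)$. For $\varepsilon\ge1/3$, Lemma 3.5 with $t=1/3$ gives the lower bound $1/6\ge\frac23\varphi(\varepsilon)$. ∎

*Remark 3.2.* For a separating family of minimum size, Proposition 3.7 shows that the *average* of the $m_{\mu_i}$ can be as small as $\varphi(\varepsilon)/\lceil\log_2d\rceil$. A constant factor more unfoldings removes this loss. Choose $k=\lceil16\ln d\rceil$ independent uniform subsets of size $\lfloor d/2\rfloor$. Each separates a given pair with probability at least $1/2$. By Hoeffding's inequality, the probability that some pair is separated fewer than $k/4$ times is at most $\binom d2e^{-k/8}<1$. Hence some such family satisfies $k^{-1}\sum_im_{\mu_i}\ge\varphi(\varepsilon)/6$ for all unit tensors.

## 4. Applications to rank-1 approximation and testing problems

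Throughout this section, $\mu_1,\dots,\mu_k$ is a separating family, for example the $\lceil\log_2d\rceil$ unfoldings of [10].

### 4.1. Estimating the distance by matrix SVDs

Let $e_i$ be the Frobenius distance from $X_{[\mu_i]}$ to the matrices of rank at most 1, and put $E=\sum_ie_i^2$.

**Corollary 4.1.** *Every tensor satisfies $\operatorname{dist}(\mathcal X)\le2\sqrt E$. If $\|\mathcal X\|_F=1$ and $E<1/4$, then*

$$\operatorname{dist}(\mathcal X)^2\le\frac{1-\sqrt{1-4E}}2=E+O(E^2).$$

*Proof.* Normalize $\|\mathcal X\|_F=1$. By (2.1), $m_{\mu_i}\le\sum_{j\ge2}s_j^2=e_i^2$, so $\varphi(\varepsilon)\le E$. The first claim follows from $\varphi(\varepsilon)\ge\varepsilon/4$. If $E<1/4$, then $\varepsilon<1/2$, and solving $\varepsilon(1-\varepsilon)\le E$ gives the second. ∎

*Remark 4.1.* The classical form $\operatorname{dist}(\mathcal X)^2\le E$ fails for the family $\{1,2\},\{2,3\}$ of [10]. Consider the $2\times2\times2\times2$ tensor whose nonzero entries are

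$$\mathcal X_{1111}=2,\qquad\mathcal X_{2211}=\mathcal X_{1221}=\mathcal X_{1122}=\mathcal X_{2112}=\mathcal X_{2222}=1.$$

It is nonnegative and entrywise at most $\delta_{ij}\delta_{kl}+\delta_{jk}\delta_{il}$, a sum of two tensors of spectral norm 1. Hence $\|\mathcal X\|_\sigma=2$ and $\operatorname{dist}(\mathcal X)^2=5$. Both unfoldings have singular values $(3\pm\sqrt5)/2,1,1$, so $E=11-3\sqrt5<5$.

### 4.2. Inexact solutions of the convex relaxation

For a real tensor $\mathcal A$, the relaxation [10, (4.6)] of the spectral norm problem is

$$\max\ \langle\mathcal A,\mathcal X\rangle\quad\text{s.t.}\quad\|X_{[\mu_i]}\|_*\le1,\quad i=1,\dots,k,\tag{4.1}$$

where $\|\cdot\|_*$ is the matrix nuclear norm. By [10, Theorem 4.5], an optimizer of Frobenius norm 1 solves the original problem. The next result covers optimizers whose norm is only close to 1.

**Corollary 4.2.** *Let $\hat{\mathcal X}$ solve (4.1), and suppose that $\eta:=1-\|\hat{\mathcal X}\|_F^2<1/(1+\sqrt k)$. Then $\operatorname{dist}(\hat{\mathcal X})\le\sqrt k\,\eta$, and*

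$$0\le\langle\mathcal A,\hat{\mathcal X}\rangle-\|\mathcal A\|_\sigma\le\sqrt k\,\eta\,\|\mathcal A\|_F.$$

*Proof.* For each constrained unfolding, $0\le2\sum_{j<l}s_js_l=(\sum_js_j)^2-\sum_js_j^2\le\eta$. Consequently,

$$\sum_im_{\mu_i}(\hat{\mathcal X})\le k\eta^2/4<\|\hat{\mathcal X}\|_F^4/4.$$

Theorem 3.6 then gives $\|\hat{\mathcal X}\|_\sigma^2>(1-\eta)/2>1/4$, and (1.1) gives the distance bound.

The gap is nonnegative because unit rank-1 tensors are feasible. A nearest rank-1 tensor to $\hat{\mathcal X}$ has norm at most 1, so its inner product with $\mathcal A$ is at most $\|\mathcal A\|_\sigma$. The Cauchy–Schwarz inequality completes the proof. ∎

### 4.3. Product testing with ⌈log₂ d⌉ swap tests

A complex unit tensor is a pure state of $d$ registers, and $\omega=\|\mathcal X\|_\sigma^2$ is its largest squared overlap with a product state. The *swap test* on $\mu$ acts on two copies of the state and has accepting projector $(I+F_\mu)/2$. The product test performs the $d$ swap tests on single registers and accepts if all of them do. For $\omega\ge1/2$, its worst-case acceptance probability is $1-\omega+\omega^2$ [8, Corollary 10].

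**Corollary 4.3.** *The swap tests on $\mu_1,\dots,\mu_k$, performed on the same two copies, all accept with probability at most*

$$\begin{cases}1-\omega+\omega^2,&\omega\ge1/2,\\3/4,&\omega<1/2.\end{cases}$$

*Product states are always accepted. If all $N_v\ge2$, the bound is attained for every $\omega\ge1/2$.*

*Proof.* The projectors commute, and all tests accept with probability $\sum_{\nu\text{ undetected}}\pi(\nu)=1-M(\mathcal X)$. This equals 1 for product states. The other assertions follow from Theorem 3.6 and Proposition 3.7. ∎

Thus $\lceil\log_2d\rceil$ fixed swap tests suffice. Fewer leave some pair unseparated, and then accept the entangled tensors of (3.8) with certainty. The saving concerns the number of binary measurements, since each test may act on many registers.

## 5. Conclusions and remarks

The rank-1 equivalence property of [10] was shown to have a quantitative form with optimal constant 1, independent of the order and the mode sizes. For $\omega\ge1/2$, the group generated by any separating family gives the same worst-case bound as all $2^d$ mode sets.

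Two questions are left open. The first is whether the curve of [1] for $\omega<1/2$ also holds for every separating family. The second is whether the factor $2/3$ in Theorem 3.8 can always be replaced by 1.
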